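# Universal consistency versus second-order accuracy of linear resampling schemes: the strong mixing and absolutely regular cases

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Absolute regularity; block bootstrap; Edgeworth expansion; extrapolation; strong mixing; subsampling.

*MSC 2020:* Primary 62G09; secondary 62M10, 62E20.

*Abstract:* Bertail & Politis (2001) showed that, for i.i.d. data, extrapolation makes subsampling second-order accurate for the studentized mean while keeping it consistent for arbitrary statistics. They left the time series case open. This paper treats that case for linear schemes, which recompute a statistic on arbitrary strings of observations and combine the results with nonrandom, translation-invariant weights of either sign. The answer depends on the kind of mixing. Under geometric strong mixing, a linear scheme is consistent for all statistics with a polynomial rate and a continuous limit law if and only if it is, up to vanishing weight, a bounded extrapolation of block subsampling distributions. For the studentized mean of a short-memory Gaussian series, every such scheme has an error of larger order than \(n^{-1/2}\). Under absolute regularity with a sufficiently fast polynomial rate, a different and explicit linear scheme is consistent for the same statistics. Given all moments, superpolynomial mixing and a flat-top variance estimator of bandwidth \(n^\gamma\), \(0<\gamma<1/2\), it can be tuned to reproduce the second-order Edgeworth expansion of the studentized mean up to \(O_P(n^{-1+\gamma+\varepsilon})\).

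## 1. INTRODUCTION

Suppose that \(X_1,\dots,X_n\) are observed from a real, strictly stationary sequence. Write \(\alpha(j)\) and \(\beta(j)\) for the strong mixing and absolute regularity coefficients between \(\{X_t,t\le0\}\) and \(\{X_t,t\ge j\}\). Both compare the joint law of past and future with the product law, the first on rectangles and the second in total variation.

Let \(T_m\) and \(S_m>0\) be statistics of \(m\) ordered observations, and let \(\tau_m\) be a positive power of \(m\). Call these statistics *admissible* if \(S_n\) converges in probability to a positive constant and, for some \(\theta\),
\[
K_n(x)=P\{\tau_nS_n^{-1}(T_n-\theta)\le x\}\to K(x),
\]
where \(K\) is a continuous distribution function. For a string of indices \(I=(i_1,\dots,i_m)\) from \(\{1,\dots,n\}\), put \(X_I=(X_{i_1},\dots,X_{i_m})\) and
\[
R(I)=\tau_mS_m(X_I)^{-1}\{T_m(X_I)-T_n\}.
\]
A *block* is a string \((i+1,\dots,i+b)\). Let \(L_b\) be the empirical distribution function of \(R(I)\) over the blocks of length \(b\). Under strong mixing, \(\sup_x|L_b(x)-K(x)|\to0\) in probability for all admissible statistics, provided that \(b\to\infty\) and \(b/n\to0\); see Politis & Romano (1994) and Politis, Romano & Wolf (1999).

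This generality costs accuracy, and Richardson extrapolation is the classical remedy (Bickel & Yahav 1988; Bertail 1997; Bickel, Götze & van Zwet 1997). For i.i.d. data, Bertail & Politis (2001) combined two subsampling distributions with a finite population correction. They obtained an error \(O_P(n^{-2/3})\) for the studentized mean without using \(K\). For mixing data they reached only about \(n^{-1/3}\). Their Remarks 4 and 5 ask whether the correction helps there, and doubt that second-order accuracy is possible.

Other refinements for time series give up one of the requirements. Interpolation uses the limit law (Hall & Jing 1996). The block bootstrap attains almost \(n^{-3/4}\) (Götze & Künsch 1996), but the theory for it and its iterates (Lee & Lai 2009) concerns smooth statistics. Convolved subsampling (Tewes, Politis & Nordman 2019) targets normal limits.

We pose the question for a class much larger than combinations of the \(L_b\). A *linear scheme* is an estimator
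\[
\hat K_n(x)=\sum_I\lambda_n(I)\int \mathbb 1\{c_{n,|I|}R(I)+h_nv\le x\}\,\omega(v)\,dv \tag{1}
\]
with the following ingredients, none of which depends on the data or the statistic.

(i) The real weights \(\lambda_n(I)\) are nonzero for finitely many strings. These may have any length and order, and may repeat indices. Strings that are translates of each other have the same weight.

(ii) The factors satisfy \(c_{n,m}\ge1\), and \(c_{n,m}\to1\) whenever \(m/n\to0\). The finite population correction is \(c_{n,m}=(1-m/n)^{-1/2}\).

(iii) The kernel \(\omega\) is bounded, is supported in \([-1,1]\) and has integral one. Also \(0\le h_n\le1\) and \(h_n\to0\). The choice \(h_n=0\) means no smoothing.

The class contains both forms of subsampling, the \(m\) out of \(n\), block and stationary bootstraps centred at \(T_n\), and linear extrapolations of these. A scheme is *universal* for a family of processes if \(\sup_x|\hat K_n(x)-K(x)|\to0\) in probability for every process in the family and all admissible statistics.

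Accuracy will be judged on the *studentized mean*. Here \(T_m=\bar y\), \(\tau_m=\sqrt m\) and
\[
S_m^2=\max(Q_m,1/m),\qquad Q_m(y)=\frac1m\sum_{s,t=1}^m w_{st}(y_s-\bar y)(y_t-\bar y). \tag{2}
\]
The symmetric weights \(w_{st}\) depend on \(m\), are uniformly bounded, and vanish for \(|s-t|>M\), where \(M=M_m\to\infty\) and \(M=O(\sqrt m)\). For some \(q>0\) we require
\[
w_{st}-1=O\{(|s-t|/M)^q+M/m\}\quad\text{uniformly for } M<s\le m-M .
\]
The Bartlett and Parzen windows have \(q=1\) and \(q=2\). The flat-top estimators of Politis & Romano (1995), including the version used by Bertail & Politis, satisfy the condition for every \(q\). Let \(\sigma^2=\sum_t\operatorname{cov}(X_0,X_t)\) and \(\kappa=\sum_{s,t}\operatorname{cum}(X_0,X_s,X_t)\). The second-order Edgeworth expansion of \(K_n\) is
\[
\Psi_n(x)=\Phi(x)+\frac{\kappa}{6\sigma^3\sqrt n}(2x^2+1)\phi(x).
\]

Section 2 proves a converse to the Politis–Romano theorem: under strong mixing, the only universal linear schemes are essentially extrapolations of the \(L_b\). It then shows that none of them is second-order accurate on Gaussian data. Section 3 constructs a linear scheme that has both properties when universality is required only for absolutely regular processes with a fast enough rate. Three lemmas are proved in the Appendix.

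## 2. STRONG MIXING DATA

### 2.1. The universal schemes.

**Theorem 1.** *For a linear scheme, the following are equivalent.*

(a) *It is universal for the strong mixing processes.*

(b) *It is universal for the processes with \(\alpha(j)\le2^{-j}\), \(j\ge1\).*

(c) *The sums \(\sum_I|\lambda_n(I)|\) are bounded and \(\sum_I\lambda_n(I)\to1\). Moreover, for some \(b_n^-\to\infty\) and \(b_n^+=o(n)\), the total absolute weight of all strings other than blocks with length in \([b_n^-,b_n^+]\) tends to zero.*

*Proof.* Let \(\lambda_{n,b}\) be the total weight of the blocks of length \(b\). Under (c), uniformly in \(x\),
\[
\hat K_n(x)=\sum_{b_n^-\le b\le b_n^+}\lambda_{n,b}\int L_b\{(x-h_nv)/c_{n,b}\}\,\omega(v)\,dv+o(1).
\]
The subsampling theorem holds along every sequence of lengths in this range, so \(\max_bE\sup_x|L_b-K|\to0\). Continuity of \(K\) gives (a). Clearly (a) implies (b).

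Assume (b). We use a process whose values reveal their distance in time. Let \(G^{(1)},G^{(2)},\dots\) be independent centred Gaussian sequences with covariance \(2^{-|t-s|}\). Let \(X_t\) encode, by a Borel isomorphism, all the pairs \((G_t^{(k)},G_{t+1}^{(k)})\) and countably many auxiliary standard normal variables. The auxiliary variables are independent of each other, over time, and of the \(G^{(k)}\).

For Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov & Rozanov 1960). Here it is \(2^{1-j}\) at lag \(j\), so \(\alpha(j)\le2^{-j}\). The limiting averages over \(k\) of \(G_s^{(k)}G_t^{(k)}\) and \(G_{s+1}^{(k)}G_t^{(k)}\) determine \(t-s\) almost surely. A statistic of \(X_I\) can therefore read the *shape* of \(I\), meaning \(I\) up to translation.

Take \(\theta=0\), \(S_m=1\) and \(\tau_m=\sqrt m\). For a string of length \(m\), let
\[
\sqrt m\,T_m(X_I)=\begin{cases}4a(I)+U_{i_1}&\text{if \(I\) is a block,}\\ \pm7\sqrt m&\text{otherwise.}\end{cases}
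\]
The sign may depend on the shape. The \(U_t\) are uniform on \([-1,1]\), and the labels \(a(I)\in\{-1,0,1\}\) are independent of them. Both are built from the auxiliary variables in \(X_I\). Whenever the law of \(a(I)\) tends to the uniform law as \(m\to\infty\), the statistic is admissible, always with the same limit \(K\).

*Step 1: strings that are not blocks.* For these, \(|R(I)|\ge2\) and \(R(I)\) has the chosen sign. Changing the sign from \(+\) to \(-\) on a set of shapes therefore changes \(\hat K_n(0)\) by exactly the total weight of that set. This weight must tend to zero for every set. Schur's lemma states that a sequence in \(\ell^1\) whose sums over every fixed set tend to zero tends to zero in norm. Since translates have equal weights, the absolute weight of the non-blocks tends to zero.

*Step 2: boundedness.* Replace \(a(I)\) by \(-a(I)\) for the blocks whose length lies in a set \(\mathcal B\). If the full block \((1,\dots,n)\) has label zero, then \(\hat K_n(0)\) changes by
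\[
W_n=\sum_{\text{blocks }I:\ |I|\in\mathcal B,\ |I|<n}\lambda_n(I)a(I).
\]
In the choices below, that event has probability \(1/3\) and is independent of \(W_n\). Hence \(W_n\to0\) in probability.

Let \(\mathcal B\) contain all lengths. Take independent labels with \(P\{a(I)=\pm1\}=(1\pm p_{|I|})/3\), where \(|p_b|\le1\) and \(p_b\to0\). For \(p\equiv0\), the Paley–Zygmund inequality gives \(\sum\lambda_n(I)^2\to0\), the sum being over blocks shorter than \(n\). So \(\operatorname{var}W_n\to0\) for every \(p\), and consequently \(\sum_{b<n}\lambda_{n,b}p_b\to0\) for every null sequence \(p\). It follows that \(\lambda_{n,b}\to0\) for each fixed \(b\). By the uniform boundedness principle, \(\sum_{b<n}|\lambda_{n,b}|\) is bounded.

*Step 3: long blocks.* Suppose that \(\sum_{\delta n\le b<n}|\lambda_{n,b}|\ge\delta>0\) along a subsequence \(n_k\). Thin it so that \(n_{k-1}<\delta n_k\) and \(\sum_{b\le n_{k-1}}|\lambda_{n_k,b}|\to0\). Let \(\mathcal B=\bigcup_k[\delta n_k,n_k)\).

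Let \(Z_I\) be the standardized sum over \(I\) of one auxiliary normal sequence, and choose \(z_0\) with \(P(|Z_I|\le z_0)=1/3\). For \(|I|=b\in[\delta n_k,n_k)\), put
\[
a(I)=\operatorname{sign}(\lambda_{n_k,b})\operatorname{sign}(Z_I)\mathbb 1\{|Z_I|>z_0\},
\]
with \(\operatorname{sign}0=1\). Use independent uniform labels for the other lengths.

Brownian motion on \([0,1]\) stays within distance one of any given line through the origin with positive probability. Taking a steep line shows that, with probability bounded away from zero, \(Z_I>z_0\) for all blocks of length at least \(\delta n_k\). On that event \(W_{n_k}\ge\delta-o(1)\), a contradiction.

*Step 4: total weight.* By Steps 1–3 and the argument for (a), at \(x=\pm2\) we have
\[
\hat K_n(x)=K(x)\sum_{b<n}\lambda_{n,b}+\lambda_{n,n}\mathbb 1\{x>0\}+o_P(1).
\]
Since \(K(-2)=1/3\), the sum tends to one, and then \(\lambda_{n,n}\to0\). A diagonal choice of \(b_n^\pm\) gives (c). ∎

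**Remark 1.** The sequences \(G^{(k)}\) serve only to recognize non-blocks. A scheme that uses blocks alone therefore satisfies (c) as soon as it is universal for i.i.d. data. Steps 1 and 2 adapt the Schur and Toeplitz arguments of summability theory. Bradley (2007) discusses processes that are strong mixing but not absolutely regular.

### 2.2. The studentized sample mean.

Condition (c) leaves much freedom. It allows a growing number of block lengths and signed weights. It also allows a slowly vanishing weight on arbitrary strings, which might cancel an error of order \(n^{-1/2}\). The next result shows that this cannot happen.

**Theorem 2.** *Let \(\{X_t\}\) be stationary Gaussian with absolutely summable covariances and \(\sigma^2>0\). For the studentized mean (2) and every linear scheme satisfying the conditions of Theorem 1,*
\[
\sqrt n\,\sup_x|\hat K_n(x)-K_n(x)|\to\infty\quad\text{in probability.}
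\]

The proof perturbs the kurtosis of the coarse Haar coefficients of the data. There are few such coefficients, but they affect the law of every long block sum.

*Proof.* Let \(g(x)=e^{-x^2/2}\) and \(g_n(x)=\int g(x+h_nv)\omega(v)\,dv\). Put
\[
Y_n=\int g\,d\hat K_n=\sum_I\lambda_n(I)F_I,\qquad F_I=g_n\{c_{n,|I|}R(I)\},
\]
and \(y_n=\int g\,dK_n\). Since \(|Y_n-y_n|\le2\sup_x|\hat K_n-K_n|\), it suffices to show that \(\sqrt n|Y_n-y_n|\to\infty\) in probability.

*Step 1: the perturbation.* Write the centred data as \(\Gamma^{1/2}(e_1,\dots,e_n)'\), where \(\Gamma\) is their covariance matrix and \(e\) is standard normal in \(\mathbb R^{2n}\). Fix a large integer \(L\). An integer \(L'\in[L,2L)\), depending on \(n\), will be chosen in Step 3.

For each length \(m=2^sL'\le n\), \(s\ge1\), take the unit Haar vectors supported on those intervals \((tm,(t+1)m]\) that meet \([1,n]\). Index them by \(\mathcal J\), so that \(|\mathcal J|\le2n/L\). Complete them to an orthonormal basis, and let \(\xi\) be the coordinate vector of \(e\). With \(H_k\) the Hermite polynomials, define
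\[
\psi_j(\xi)=H_3(\xi_j)\mathbb 1\{j\in\mathcal J\},\qquad \mathcal DF=\nabla F\cdot\psi .
\]
Let \(F\) be bounded and locally Lipschitz, with a polynomially bounded gradient. Gaussian integration by parts gives
\[
|E\,\mathcal DF|=\Big|E\,F\sum_{j\in\mathcal J}H_4(\xi_j)\Big|\le7\sqrt{n/L}\,\|F\|_\infty. \tag{3}
\]

*Step 2: reduction to block sums.* Every \(c_{n,|I|}R(I)\) has the form \(v\cdot\xi/\max(\xi'A\xi,1/|I|)^{1/2}\). By Lemma 1, \(E|\mathcal DF_I|\) is bounded uniformly over *all* strings. The exceptional strings in (c) thus contribute \(o(1)\) to \(\mathcal DY_n\) in \(L^1\).

Now let \(I\) be a block of length \(b\in[b_n^-,b_n^+]\). All limits below are uniform over such blocks. Let \(w_I\) be the indicator vector of \(I\), scaled to unit length. Summability of the covariances gives
\[
|(\Gamma^{1/2}-\sigma)w_I|\le\sigma^{-1}|(\Gamma-\sigma^2)w_I|\to0.
\]
Centring at \(\bar X_n\) changes \(v\) by \(O(\sqrt{b/n})\). Hence \(|v-\sigma w_I|\to0\), where \(w_I\) is from now on written in the new basis.

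Also \(\operatorname{tr}A\to\sigma^2\) and \(\|A\|_{\rm HS}=O(\sqrt{M_b/b})=O(b^{-1/4})\). By hypercontractivity, \(P(\xi'A\xi<\sigma^2/2)\) decreases faster than any power of \(b\). Thus \(S=S_b(X_I)\) tends to \(\sigma\) in probability, and \(S^{-1}\le\sqrt b\) is bounded in every \(L^p\). The derivative of the root along \(\psi\) is
\[
\frac{v\cdot\psi}{S}-\frac{(v\cdot\xi)(A\xi\cdot\psi)}{S^3}\mathbb 1\{\xi'A\xi>1/b\}.
\]
Using the bounds (10) of the Appendix, we obtain
\[
E|\mathcal DF_I-D_I|\to0,\qquad D_I=g'(w_I\cdot\xi)\,(w_I\cdot\psi).
\]

The average of \(D_I\) over the blocks of length \(b\) concentrates at its mean. To see this, keep only the coordinates of \(w_I\) for Haar vectors with length in \([b/\Lambda,\Lambda b]\). The discarded part has squared norm \(O(1/\Lambda)\), so \(D_I\) changes by \(O(\Lambda^{-1/2})\) in \(L^1\). The truncated variables have bounded variance and are independent for blocks more than \(2\Lambda b\) apart. Their average has variance \(O(\Lambda b/n)\). Let \(n\to\infty\) and then \(\Lambda\to\infty\).

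*Step 3: the mean.* Integration by parts gives
\[
ED_I=g_4\sum_{j\in\mathcal J}w_{I,j}^4,\qquad g_4=\int g^{(4)}\phi=\frac{3}{4\sqrt2}.
\]
Let \(u\) be the Haar function on \([0,1]\), and set
\[
\vartheta(t)=t^{-2}\int_{\mathbb R}\Big(\int_y^{y+t}u\Big)^4dy,\qquad\Theta(t)=\sum_{s\in\mathbb Z}\vartheta(2^st).
\]
The function \(\vartheta\) is positive, continuous and \(O\{\min(t^2,t^{-2})\}\). So \(\Theta\) is continuous and periodic in \(\log t\).

At most two Haar vectors of a given length \(m\) are not orthogonal to \(w_I\). Their contribution to \(\sum w_{I,j}^4\) is \(O\{\min(b/m,m/b)^2\}\), and it has period \(m\) in the position of \(I\). For \(b/m\) in a compact subset of \((0,\infty)\), its average over positions is \(\vartheta(b/m)+o(1)\), by a Riemann sum. Together with Step 2, this yields
\[
E|\mathcal DY_n-a_n|\to0,\qquad a_n=g_4\sum_b\lambda_{n,b}\Theta(b/L'). \tag{4}
\]

To handle the signs of the weights we average over dyadic grids, a device familiar from Petermichl (2000). As \(L\to\infty\), uniformly in \(t>0\),
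\[
\sum_{L\le L'<2L}\frac{\Theta(t/L')}{L'}\to\vartheta_0=\int_0^\infty\vartheta(s)\frac{ds}s>0.
\]
Recall that \(\sum_b|\lambda_{n,b}|\) is bounded and \(\sum_b\lambda_{n,b}\to1\), and note that \(\sum1/L'\le1\). For every large \(L\) and all large \(n\), some \(L'\) therefore has \(a_n\ge a:=g_4\vartheta_0/2\). We choose that \(L'\).

*Step 4: anticoncentration.* Fix \(B>0\). Take a smooth \(\chi\) with \(0\le\chi'\le1\), \(|\chi|\le2B/\sqrt n\), and \(\chi'=1\) on \([-B/\sqrt n,B/\sqrt n]\). Apply (3) to \(\chi(Y_n-y_n)\) and use (4):
\[
a\,P(\sqrt n|Y_n-y_n|\le B)\le E\{\chi'(Y_n-y_n)\mathcal DY_n\}+o(1)\le14B/\sqrt L+o(1).
\]
The constant \(a\) does not depend on \(L\). Let \(n\to\infty\) and then \(L\to\infty\). ∎

**Remark 2.** Theorem 2 covers the logarithmic bandwidth of Bertail & Politis (2001), and with Remark 1 it confirms their doubt. No choice of nonrandom weights and block lengths makes extrapolated block subsampling both generally consistent and second-order accurate. The finite population correction does not change this, even for Gaussian white noise.

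**Remark 3.** Data-dependent rules lie outside the class (1). One could, for example, report a block bootstrap whenever it is close to \(L_b\), and \(L_b\) otherwise. See Politis, Romano & Wolf (2000) for robust versions of interpolation.

## 3. ABSOLUTELY REGULAR DATA

### 3.1. Punctured blocks.

Cut regularly spaced gaps in a block. Under absolute regularity the remaining pieces are nearly independent, so no statistic can tell them from pieces drawn at random places. The difference between the two resampling distributions is then negligible for every statistic, and we may use it as a control variate. For a smooth statistic, inclusion–exclusion over several systems of gaps makes this control variate cancel the block subsampling distribution almost exactly.

Fix \(0<\eta<1/20\), take \(n\) large, and put
\[
d=\lceil n^\eta\rceil,\qquad r=\lceil1/\eta\rceil,\qquad\ell=d^5,\qquad h_n=1/d,\qquad c_{n,m}=1.
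\]
Let \(\omega\) be infinitely differentiable, with vanishing moments of orders \(1,\dots,r\). For \(i=0,\dots,r+1\), let \(k_i=2^i\lfloor n/d^9\rfloor\) and \(b_i=(k_i-1)\ell\), so that \(b_i\asymp n/d^4\). Let \(N\) be the largest multiple of \(k_{r+1}\) not exceeding \(n/\ell\). Define the extrapolation weights by
\[
\sum_i\lambda_i=1,\qquad\sum_i\lambda_ib_i^{-1/2}=n^{-1/2},\qquad\sum_i\lambda_ib_i^{j/2}=0\quad(1\le j\le r). \tag{5}
\]
They are bounded, because \(b_i/b_0\to2^i\) and the limiting system is of Vandermonde type.

For \(1\le j\le r\), let \(\Delta_j=\{(j-1)d+1,\dots,jd\}+\ell\mathbb Z\). For \(J\subset\{1,\dots,r\}\), define
\[
\pi_J(t)=t-rd\ \text{ if }t\in\textstyle\bigcup_{j\in J}\Delta_j,\qquad\pi_J(t)=t\ \text{ otherwise.}
\]
Thus the selected gaps are filled with copies of slightly earlier observations. Indices are read modulo \(n\), and \(o\) is a uniform offset in \(\{1,\dots,n\}\). For \((b,k)=(b_i,k_i)\), let \(A_{J,i}\) be the distribution function of \(R(I)\), given the data, when
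\[
I=(o+\pi_J(1),\dots,o+\pi_J(b)).
\]
In particular, \(A_{\emptyset,i}\) is circular block subsampling.

For \(J\ne\emptyset\), put \(j^*=\max J\) and define the *cells*
\[
C_\nu=\big((\nu-2)\ell+j^*d,\ (\nu-1)\ell+j^*d\,\big]\cap\mathbb Z,\qquad\nu=1,\dots,N.
\]
The *content* of a cell is the vector \((X_{o+\pi_J(t)})_{t\in C_\nu}\). The map \(\pi_J\) sends each cell into itself and avoids its last \(d\) positions. Different contents are therefore separated by at least \(d\) unused observations.

Given distinct \(\nu_1,\dots,\nu_k\), concatenate their contents, and delete the first \(\ell-j^*d\) and the last \(j^*d\) entries. This leaves a pseudo-sample of length \(b\) made of \(k\) *pieces*. The choice \(\nu_p=p\) gives the string that defines \(A_{J,i}\). Let \(G_{J,i}\) be the distribution function of \(R\) when \(\nu_1,\dots,\nu_k\) are instead drawn at random without replacement. The proposed estimator is
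\[
\hat K_n^*(x)=\sum_i\lambda_i\int\Big[A_{\emptyset,i}+\sum_{J\ne\emptyset}(-1)^{|J|}(A_{J,i}-G_{J,i})\Big](x-h_nv)\,\omega(v)\,dv. \tag{6}
\]
The uniform offset makes the weights translation invariant, so (6) is a linear scheme.

### 3.2. General consistency result.

**Theorem 3.** *The scheme (6) is universal for the stationary processes with \(\beta(j)=O(j^{-1/\eta})\). In particular, for each \(\eta\in(0,1/20)\) it is universal for the geometrically absolutely regular processes.*

*Proof.* We have \(A_{\emptyset,i}=L_{b_i}+O(b_i/n)\), and the \(\lambda_i\) are bounded with sum one. It is therefore enough to show that \(\sup_x|A_{J,i}-G_{J,i}|\to0\) in probability for \(J\ne\emptyset\).

Fix \(o\). At most one content straddles the junction of \(X_n\) and \(X_1\). The other contents are within total variation \(N\beta(d)=O(d^{-5})\) of an i.i.d. family, by induction from the definition of \(\beta\); see Yu (1994).

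Split \(\{1,\dots,N\}\) into \(N/k\) ordered \(k\)-tuples and form the corresponding pseudo-samples. Apart from at most one of them, and up to the same total variation error, they are i.i.d. Their common law \(H\) depends on neither the splitting nor \(o\).

The event \(\tau_b\{T_b(y)-t\}\le xS_b(y)\) says that \((T_b(y),S_b(y))\) lies in a half-plane. By the Vapnik–Chervonenkis inequality, the expected supremum over \((t,x)\) of the difference between its empirical frequency and its \(H\)-probability is
\[
O\{(k/N)^{1/2}+N\beta(d)\}=O(d^{-2}).
\]
Both resampling laws are mixtures of such empirical measures. For \(G_{J,i}\) the splitting is uniformly random. For \(A_{J,i}\) it consists of runs of consecutive cells, since translating the offset by \(k\ell\) preserves its law. Taking \(t=T_n\) gives \(E\sup_x|A_{J,i}-G_{J,i}|=O(d^{-2})\). ∎

**Remark 4.** Nothing is assumed about the behaviour of the statistic on the artificial pseudo-samples. Individually, \(A_{J,i}\) and \(G_{J,i}\) may be far from \(K\).

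### 3.3. The studentized sample mean.

**Theorem 4.** *Suppose that \(X_0\) has moments of all orders, that \(\alpha(j)=O(j^{-a})\) for every \(a\), and that \(\sigma^2>0\). Consider the studentized mean (2) with \(M_m\asymp m^\gamma\), \(0<\gamma<1/2\). For each \(\varepsilon>0\) there is \(\eta_0=\eta_0(q,\gamma,\varepsilon)>0\) such that, for \(\eta\le\eta_0\),*
\[
\sup_x|\hat K_n^*(x)-\Psi_n(x)|=O_P(n^\varepsilon e_n),\qquad e_n=n^{\gamma-1}+n^{-q\gamma}.
\]
*For a flat-top estimator the bound is \(O_P(n^{-1+\gamma+\varepsilon})\).*

*Proof.* We may take \(\theta=0\). Write \(Y=O_*(a_n)\) if \(\|Y\|_p=O(a_n)\) for every finite \(p\). In the factors \(d^C\), the exponent changes from line to line but depends only on \(q\). Implied constants may also depend on \(\eta\) and the process. We prove the bound \(O_P(d^Ce_n)\), taking \(\eta\) so small that the terms \(d^Ce_n\) and \(d^C/\sqrt n\) below tend to zero.

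The bracket in (6) equals
\[
\sum_J(-1)^{|J|}A_{J,i}+\sum_{J\ne\emptyset}(-1)^{|J|+1}G_{J,i}. \tag{7}
\]

*Step 1: the first sum is negligible after smoothing.* Fix \(o\) and \(b=b_i\). For \(z\in[0,1]^r\), put
\[
y_t(z)=X_{o+t}+\sum_jz_j\mathbb 1\{t\in\Delta_j\}(X_{o+t-rd}-X_{o+t}),\qquad1\le t\le b.
\]
At the vertex \(z=\mathbb 1_J\), this is the pseudo-sample of \(A_{J,i}\). Each \(\Delta_j\) occupies a fraction \(d^{-4}\) of the positions. By Lemma 2, the affine function \(\sqrt b\{\bar y(z)-\bar X_n\}\) has constant term \(O_*(1)\) and slopes \(O_*(d^{-2})\).

Next, \(Q_b\{y(z)\}\) is a quadratic polynomial in \(z\). By Lemma 2, omitting the centring at \(\bar y\) changes each coefficient by \(O_*(M_b/b)\). Each resulting coefficient is within \(O_*(\sqrt{M_b/b})=O_*(d^{-4})\) of its mean. By summability of the covariances, these means are \(\sigma^2+o(1)\) for the constant term and \(O(d^{-4})\) for the others.

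Outside an event of probability \(O(1/n)\), we therefore have \(Q_b\ge\sigma^2/2\) on the whole cube. There the derivatives of order \(j\) of the root \(R(z)\) are \(O_*(d^{-2j})\), uniformly in \(z\). Let \(\Omega(x)=\int_{-\infty}^x\omega\). Then
\[
\sup_x\Big|\sum_J(-1)^{|J|}\Omega\Big(\frac{x-R(\mathbb 1_J)}{h_n}\Big)\Big|
\le\sup_{x,z}\Big|\partial_1\cdots\partial_r\,\Omega\Big(\frac{x-R(z)}{h_n}\Big)\Big|=O_*(h_n^{-r}d^{-2r})=O_*(1/n).
\]
The left side is always bounded. Taking expectations and averaging over \(o\) shows that the first sum in (7) contributes \(O_P(1/n)\).

*Step 2: moments of the cells.* Fix \(J\ne\emptyset\) and \(o\). Subtract \(\bar X_n\) from all entries of the contents, and arrange the contents as the rows of an \(N\times\ell\) array. Let \(V_\nu\) be the row sums, and define
\[
\mu=\frac{\sum_\nu V_\nu}{\sqrt{N\ell}},\qquad v=\frac{\sum_\nu V_\nu^2}{N\ell},\qquad\hat\kappa=\frac{\sum_\nu V_\nu^3}{N\ell}.
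\]
These quantities do not depend on \(i\). By circular symmetry, *the average of \(\mu\) over \(o\) is exactly zero*.

Let \(\ell\sigma_J^2\) and \(\ell\kappa_J\) be the second and third moments of \(\sum_{t\in C_1}X_{\pi_J(t)}\), taken without reduction modulo \(n\). With probability tending to one, for all \(J\) and \(o\),
\[
\begin{gathered}
\max_t|X_t|\le d,\qquad|\mu|\le d,\qquad|v-\sigma_J^2|+|\hat\kappa-\kappa_J|\le d^C/\sqrt n,\\
\text{every column mean is at most }d^3/\sqrt n\text{ in absolute value.}
\end{gathered} \tag{8}
\]
This follows from Markov's inequality with high moments, a union bound, and the first bound in Lemma 2. That bound is applied to \(\{X_t\}\), and to the centred squares and cubes of the raw cell sums divided by \(\ell\), on each side of the junction. The straddling cell and the subtraction of \(\bar X_n=O_*(n^{-1/2})\) are absorbed in the stated errors. From now on we work on the event (8).

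*Step 3: inclusion–exclusion removes the bias.* Let
\[
a_t(z)=1+\sum_jz_j\big(\mathbb 1\{t+rd\in\Delta_j\}-\mathbb 1\{t\in\Delta_j\}\big),
\]
so that \(a_t(\mathbb 1_J)\) counts the preimages of \(t\) under \(\pi_J\). Put
\[
\sigma^2(z)=\frac1\ell\sum_{s=1}^\ell\sum_{t\in\mathbb Z}a_sa_t\operatorname{cov}(X_s,X_t),\qquad
\kappa(z)=\frac1\ell\sum_{s=1}^\ell\sum_{t,t'\in\mathbb Z}a_sa_ta_{t'}\operatorname{cum}(X_s,X_t,X_{t'}).
\]
These polynomials have constant terms \(\sigma^2\) and \(\kappa\), and their other coefficients are \(O(d^{-4})\). At \(z=\mathbb 1_J\), nonzero terms that involve two different cells have a lag exceeding \(d\). Their total is \(O(1/n)\) by Lemma 2. Hence \(\sigma_J^2=\sigma^2(\mathbb 1_J)+O(1/n)\), and likewise for \(\kappa_J\).

The mixed derivative \(\partial_1\cdots\partial_r\{\kappa(z)/\sigma^3(z)\}\) is \(O(d^{-2r})\) on the cube. Therefore
\[
\sum_{J\ne\emptyset}(-1)^{|J|+1}\kappa_J/\sigma_J^3=\kappa/\sigma^3+O(1/n). \tag{9}
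\]

*Step 4: extrapolation.* Put \(f=b/(N\ell)\asymp d^{-4}\), \(\hat\mu=\mu/\sqrt v\) and \(\hat\rho=\hat\kappa/v^{3/2}\). Lemma 3 shows that, given the data and \(o\), the characteristic function of \(R\) under random drawing of cells is
\[
F_0+b^{-1/2}\hat\rho F_1+O(d^Ce_n),\qquad|u|\le d^2,
\]
where
\[
\begin{aligned}
F_0&=\exp\{\mathrm iu\hat\mu\sqrt f-(1-f)u^2/2\},\\
F_1&=(1-f)F_0\Big[\frac{(1-2f)(\mathrm iu)^3}6-\frac{\mathrm iu}2\{1+\mathrm iu\hat\mu\sqrt f-(1-f)u^2\}\Big].
\end{aligned}
\]
Expand \(F_0\) and \(F_1\) in powers of \(\sqrt f\) up to order \(r\). Since \((1+|\hat\mu|)\sqrt f=O(1/d)\), the remainders are \(O(1/n)\) uniformly in \(u\). By (5), the combination over \(i\) equals
\[
e^{-u^2/2}\Big[1-\frac{\hat\rho}{\sqrt n}\Big\{\frac{\mathrm iu}2+\frac{(\mathrm iu)^3}3\Big\}+\frac{\hat\rho\hat\mu}{\sqrt{N\ell}}P(u)\Big]+O(d^Ce_n).
\]
Here \(P\) is a fixed polynomial, which comes from the term of \(F_1\) that is linear in \(\sqrt f\).

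By (8), \(\hat\rho\hat\mu=\mu\kappa_J/\sigma_J^4+O(d^C/\sqrt n)\). Averaging over \(o\) therefore reduces the term containing \(P\) to \(O(d^C/n)\). Now sum over \(J\), using (8) and (9). Let \(\delta_n(u)\) be the difference between the Fourier–Stieltjes transforms of \(\sum_i\lambda_i\sum_{J\ne\emptyset}(-1)^{|J|+1}G_{J,i}\) and of \(\Psi_n\). We have shown that \(\delta_n(u)=O(d^Ce_n)\) for \(|u|\le d^2\).

*Step 5: inversion.* After both functions are smoothed, their uniform distance is at most
\[
\int|\delta_n(u)\hat\omega(u/d)|\,|u|^{-1}du.
\]
On (8) we have \(|R|\le2nd\), so the range \(|u|\le n^{-3}\) contributes \(O(1/n)\). The range \(|u|>d^2\) also contributes \(O(1/n)\), because \(\delta_n\) is bounded and \(\hat\omega\) decreases rapidly. The remaining range contributes \(O(d^Ce_n\log n)\). Finally, smoothing changes \(\Psi_n\) by \(O(h_n^r)=O(1/n)\). ∎

**Remark 5.** No Cramér condition was used. Such a condition is needed only to compare \(\Psi_n\) with \(K_n\). Under geometric mixing, \(s\) moments and their Cramér-type and bandwidth conditions, Götze & Künsch (1996) bound \(\sup_x|K_n-\Psi_n|\) by \(O(Mn^{-1+2/s})\) plus the order of the bias of the variance estimator; see also equation (10) of Bertail & Politis (2001). Wherever that bound holds for all \(s\), Theorem 4 holds with \(K_n\) in place of \(\Psi_n\). The scheme is then second-order accurate if \(q\gamma>1/2\). For a flat-top estimator with \(\gamma<1/4\), its error is of smaller order than the block bootstrap rate \(n^{-3/4}\).

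**Remark 6.** The last equations in (5) take the place of the finite population correction. The construction is asymptotic: the number of terms in (6) grows exponentially with \(1/\eta\), and we make no claim about moderate samples. Theorem 4 does not cover logarithmic bandwidths. The case of absolute regularity without a rate remains open.

## APPENDIX: AUXILIARY RESULTS

Let \(\xi\) and \(\psi\) be as in Section 2.2. For a vector \(v\) and a matrix \(B\), orthogonality of Hermite products and the identity \(xH_3=H_4+3H_2\) give
\[
E(v\cdot\psi)^2\le6|v|^2,\qquad E(B\xi\cdot\psi)^2\le42\|B\|_{\rm HS}^2. \tag{10}
\]

**Lemma 1.** *Let \(R=v\cdot\xi/\max(\xi'A\xi,\epsilon)^{1/2}\), with \(A\) symmetric and \(\epsilon>0\). For every continuously differentiable \(g\), we have \(E|\nabla g(R)\cdot\psi|\le C_0\int|g'|\), where \(C_0\) is an absolute constant.*

*Proof.* We count zeros on random circles, as Kane (2011) did to bound the Gaussian surface area of polynomial threshold functions. Let \(\tilde\xi\) be an independent copy of \(\xi\), and put \(\xi_\varphi=\xi\cos\varphi+\tilde\xi\sin\varphi\). For each \(\varphi\), the vectors \(\xi_\varphi\) and \(d\xi_\varphi/d\varphi\) are independent standard normal. Put \(W=|\nabla R\cdot\psi|/|\nabla R|\), with \(0/0=0\). The area formula gives
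\[
E|\nabla g(R)\cdot\psi|=\frac1{\sqrt{8\pi}}\int|g'(x)|\;E\!\!\sum_{\varphi\in[0,2\pi):\,R(\xi_\varphi)=x}\!\!W(\xi_\varphi)\,dx.
\]
Each solution satisfies \((v\cdot\xi_\varphi)^2=x^2\xi_\varphi'A\xi_\varphi\) or \((v\cdot\xi_\varphi)^2=x^2\epsilon\). These are trigonometric equations of degree two, so for almost every \(x\) there are at most eight solutions. At a solution, \(\nabla R\) is parallel to \(B\xi_\varphi\), with \(B=vv'-x^2A\) or \(B=vv'\). It remains to bound
\[
E\sup_\varphi|B\xi_\varphi\cdot\psi(\xi_\varphi)|/|B\xi_\varphi|
\]
uniformly over symmetric \(B\).

Let \(s_1\ge s_2\ge\cdots\) be the squared eigenvalues of \(B\). Let \(\Pi\) project on the first four eigenvectors, and put \(B_2=B-B\Pi\). The ratio is at most
\[
|\Pi\psi(\xi_\varphi)|+|B_2\xi_\varphi\cdot\psi(\xi_\varphi)|/|B\xi_\varphi|.
\]
If \(B_2\ne0\), rescale so that \(\|B_2\|_{\rm HS}=1\). The squared maximum of a trigonometric polynomial of degree at most four is at most nine times its mean square. So by (10), the suprema of \(|\Pi\psi(\xi_\varphi)|\) and \(|B_2\xi_\varphi\cdot\psi(\xi_\varphi)|\) have bounded second moments.

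Each residue class of indices modulo four has \(\sum s_j\ge1/4\). Hence \(4|B\xi_\varphi|^2\) dominates a convex combination of sums of squares of four distinct eigencoordinates. The minimum over \(\varphi\) of such a sum is the least eigenvalue of a \(2\times2\) Wishart matrix with four degrees of freedom. The inverse of that matrix has expected trace 2. Jensen's inequality gives \(E\sup_\varphi|B\xi_\varphi|^{-2}\le8\), and the Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma collects standard facts.

**Lemma 2.** *Let \(\{X_t\}\) be centred and stationary, with all moments and with \(\alpha(j)=O(j^{-a})\) for every \(a\). Then its cumulants of each order are absolutely summable against any power of the largest lag. Moreover, for every \(p\),*
\[
\Big\|\sum_ta_tX_t\Big\|_p\le C_p\Big(\sum_ta_t^2\Big)^{1/2},\qquad
\Big\|\sum_{s,t}a_{st}(X_sX_t-EX_sX_t)\Big\|_p\le C_p\Big(\sum_{s,t}a_{st}^2\Big)^{1/2},
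\]
*where \(C_p\) depends only on \(p\) and on the moment and mixing bounds.*

*Proof.* Split the indices of a cumulant at their largest gap and apply the covariance inequality for strong mixing. This gives the first assertion.

A cumulant of order \(j\ge2\) of either form is a sum over indecomposable partitions of the indices of \(j\) copies of \(a\). Fix the lags within each class of the partition. One free index remains for each class. It occurs in at least two copies of \(a\), by centring and indecomposability. Repeated use of the Cauchy–Schwarz inequality bounds the sum over the free indices by \(\|a\|_2^j\). Now sum over the lags, and express the moments through the cumulants. ∎

**Lemma 3.** *In the setting of Theorem 4 and on the event (8), the expectation over the drawn cells satisfies \(Ee^{\mathrm iuR}=F_0+b^{-1/2}\hat\rho F_1+O(d^Ce_n)\), uniformly in \(o\) and in \(|u|\le d^2\).*

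*Proof.* All expectations and moments now refer to the draws. Let \(y_1,\dots,y_b\) be the pseudo-sample minus \(\bar X_n\). Let \(\zeta_p\) be \(b^{-1/2}\) times the sum of its \(p\)th piece, and put \(Z=\sum_p\zeta_p\). Then \(R=Z/S_b\), \(|y_t|\le2d\) and \(\zeta_p=O(d^C/\sqrt n)\). Note that \(v\) is bounded and bounded away from zero.

*Step 1: the studentizer.* Condition on any fixed set of the draws. The mean of an entry of a further piece is then a column mean over the remaining cells. By (8) and Hoeffding's (1963) inequality for sampling without replacement,
\[
\text{such a conditional mean is }O_*(d^C/\sqrt n). \tag{11}
\]
Reveal the pieces in order. Burkholder's inequality for the martingale part and (11) for the drift give \(\sum_ta_ty_t=O_*(d^C\|a\|_2)\). Consequently, centring at \(\bar y\) changes \(Q_b\) by \(O_*(d^CM/n)\), where \(M=M_b\). Replacing \(w_{st}\) by one within pieces changes it by \(O(d^Ce_n)\). So
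\[
Q_b=\sum_p\zeta_p^2+Q_\times+O_*(d^Ce_n),\qquad Q_\times=\frac2b\sum_sy_s\Lambda_s,
\]
where \(\Lambda_s=O_*(d^C\sqrt M)\) is the sum of \(w_{st}y_t\) over the pieces preceding that of \(s\). The same martingale argument gives \(Q_\times=O_*(d^C\sqrt{M/n})\). Hoeffding's inequality gives \(\sum_p\zeta_p^2-v=O_*(d^C/\sqrt n)\).

Put \(\tilde u=u/\sqrt v\). Then
\[
e^{\mathrm iuR}=e^{\mathrm i\tilde uZ}\Big\{1-\frac{\mathrm i\tilde uZ(Q_b-v)}{2v}\Big\}+O\{(1+u^2)(1+Z^2)(Q_b-v)^2\}.
\]
This is Taylor's formula when \(Q_b\ge v/2\), and it is trivial otherwise. The remainder has expectation \(O(d^Ce_n)\).

*Step 2: the cross term.* Let \(g(z)=ze^{\mathrm i\tilde uz}\), and let \(s\) and \(t\) lie in different pieces \(p\) and \(p'\). Expand \(g(Z)\) to first order about \(Z'=Z-\zeta_p-\zeta_{p'}\). The error is \(O\{d^C(1+|Z'|)/n\}\).

Given the other draws, these two draws are within total variation \(O(1/N)\) of independent draws from the remaining cells. By (11), the conditional means of \(y_sy_t\) and of \((\zeta_p+\zeta_{p'})y_sy_t\) are both \(O_*(d^C/n)\). Thus \(E\{g(Z)y_sy_t\}=O(d^C/n)\). Only \(O(bM)\) pairs have \(w_{st}\ne0\), so \(E\{g(Z)Q_\times\}=O(d^CM/n)\). It follows that
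\[
Ee^{\mathrm iuR}=\varphi_0(\tilde u)-\frac{\tilde u}{2v}\varphi_1'(\tilde u)+O(d^Ce_n), \tag{12}
\]
where \(\varphi_0(z)=Ee^{\mathrm izZ}\) and \(\varphi_1(z)=E\{e^{\mathrm izZ}(\sum_p\zeta_p^2-v)\}\).

*Step 3: random groups.* As in Rao, Hartley & Cochran (1962), split the cells at random into \(k\) groups of size \(N/k\), and draw \(\nu_p\) uniformly from group \(p\). This is sampling without replacement. Given the groups, the \(\zeta_p\) are independent.

Let \(c_1,c_2,c_3\) be the sums over \(p\) of their first three conditional cumulants. Let \(c_4\) be the sum of the conditional covariances of \(\zeta_p^2\) and \(\zeta_p\). Every cell belongs to exactly one group, and only two pieces are truncated. Hence \(c_1=\mu\sqrt f+O(d^C/\sqrt n)\), and the conditional mean of \(\sum_p\zeta_p^2\) is \(v+O(d^C/n)\). In particular, \(c_1\) and \(c_2\) are bounded.

Take complex \(z\) with \(|\operatorname{Re}z|=O(d^2)\) and \(|\operatorname{Im}z|\le1\). Expanding each factor of the conditional characteristic function shows that the conditional versions of \(\varphi_0\) and \(\varphi_1\) are, up to \(O(d^C/n)\),
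\[
e^{\mathrm izc_1-z^2c_2/2}\{1+(\mathrm iz)^3c_3/6\}\qquad\text{and}\qquad e^{\mathrm izc_1-z^2c_2/2}\,\mathrm izc_4. \tag{13}
\]

The two truncated pieces use complementary columns, so \(Ec_1=\mu\sqrt f\) exactly. Each group is a simple random sample, and the reciprocal of its size is \(k/N=f+1/N\). The usual formulas for expected sample moments give, up to \(O(d^C/n)\),
\[
Ec_2=(1-f)v,\qquad Ec_3=(1-f)(1-2f)\hat\kappa/\sqrt b,\qquad Ec_4=(1-f)\hat\kappa/\sqrt b.
\]

Exchanging two cells changes \(c_2\) by \(O(d^C/n)\), and changes \(c_3\) and \(c_4\) by \(O(d^Cn^{-3/2})\). The Doob martingale of the random ordering of the cells then shows that \(\operatorname{var}c_2=O(d^C/n)\), and that \(c_3\) and \(c_4\) have variances \(O(d^C/n^2)\). We already know that \(\operatorname{var}c_1=O(d^C/n)\).

By a second-order Taylor expansion, the expectations of (13) are therefore obtained by replacing each \(c_j\) with its mean, with error \(O(d^C/n)\). Cauchy's estimate gives the same error for \(\varphi_1'\) on the real axis. Substitution in (12) yields the stated expansion. ∎

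## REFERENCES

P. Bertail (1997). Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. *Bernoulli*, 3, 149–179.

P. Bertail & D. N. Politis (2001). Extrapolation of subsampling distribution estimators: the i.i.d. and strong mixing cases. *The Canadian Journal of Statistics*, 29, 667–680.

P. J. Bickel, F. Götze & W. R. van Zwet (1997). Resampling fewer than \(n\) observations: gains, losses, and remedies for losses. *Statistica Sinica*, 7, 1–31.

P. J. Bickel & J. A. Yahav (1988). Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association*, 83, 387–393.

R. C. Bradley (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press, Heber City.

F. Götze & H. R. Künsch (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *The Annals of Statistics*, 24, 1914–1933.

P. Hall & B.-Y. Jing (1996). On sample reuse methods for dependent data. *Journal of the Royal Statistical Society Series B*, 58, 727–737.

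W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

D. M. Kane (2011). The Gaussian surface area and noise sensitivity of degree-\(d\) polynomial threshold functions. *Computational Complexity*, 20, 389–412.

A. N. Kolmogorov & Yu. A. Rozanov (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 5, 204–208.

S. M. S. Lee & P. Y. Lai (2009). Double block bootstrap confidence intervals for dependent data. *Biometrika*, 96, 427–443.

S. Petermichl (2000). Dyadic shifts and a logarithmic estimate for Hankel operators with matrix symbol. *Comptes Rendus de l'Académie des Sciences, Série I*, 330, 455–460.

D. N. Politis & J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22, 2031–2050.

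D. N. Politis & J. P. Romano (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis*, 16, 67–103.

D. N. Politis, J. P. Romano & M. Wolf (1999). *Subsampling*. Springer, New York.

D. N. Politis, J. P. Romano & M. Wolf (2000). Subsampling, symmetrization, and robust interpolation. *Communications in Statistics: Theory and Methods*, 29, 1741–1757.

J. N. K. Rao, H. O. Hartley & W. G. Cochran (1962). On a simple procedure of unequal probability sampling without replacement. *Journal of the Royal Statistical Society Series B*, 24, 482–491.

J. Tewes, D. N. Politis & D. J. Nordman (2019). Convolved subsampling estimation with applications to block bootstrap. *The Annals of Statistics*, 47, 468–496.

B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22, 94–116.
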